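# Logistic Regression Can Be Under-confident at Every Level: Inputs versus Activations in Well-specified Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Unregularized logistic regression is known to be over-confident when the model is correct, the inputs are Gaussian, and the sample size is a large multiple of the dimension. A specially shaped activation can reverse the sign, but the known reversal is faint and covers few confidence levels. This leaves open how under-confident a well-specified classifier can be.

We show that the answer depends far more on the inputs than on the activation. For a mixture of eight Gaussians, *well-specified, unregularized logistic regression is under-confident at every level*, and understates the log-odds by any prescribed factor. A variant of the construction approximates *any continuous reliability curve*. The mechanism is memorization of a small part of the training set. With Gaussian inputs, no symmetric activation can do this. At every aspect ratio, the predictions above any confidence threshold are over-confident on average, and the error rate at a single level exceeds *half* the predicted error rate. The factor of two is sharp.

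## 1 Introduction

A probabilistic classifier is over-confident if its predictions are right less often than it claims. This behavior is common in deep networks (Guo et al., 2017), and statisticians have long corrected for it by shrinking fitted regression models (Copas, 1983). Bai, Mei, Wang and Xiong (2021) proved that it requires neither a wrong model nor a shortage of data. With $n$ Gaussian inputs in dimension $d$, and $d/n$ tending to a small constant, well-specified logistic regression is over-confident at every level.

Their paper examines two possible limits of this phenomenon. One is the *activation*: they construct an activation that is under-confident for predictions between $0.5$ and about $0.51$, by an amount of order $d/n$. The other is the *input distribution*: their experiments suggest that the Gaussian assumption is inessential. Together these findings indicate that the activation decides the sign of the calibration error and that the inputs matter little.

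We ask how much under-confidence each ingredient can produce, and find that in the worst case their roles are reversed. Our contributions are the following.

- **The inputs can make logistic regression under-confident at every level** (Section 3). This holds whenever $d\to\infty$ and $n/d$ exceeds an absolute constant. The accuracy exceeds the mean confidence by order $\sqrt{d/n}$.
- **The inputs can produce any reliability curve** (Section 3). The curve may even decrease, or lie below $1/2$.
- **With Gaussian inputs, every symmetric activation is over-confident above every threshold** (Section 4). We prove that the fitted weight vector is longer than the true one. The proof needs no concavity and no assumption that $d/n$ is small.
- **At a single level, an activation can overstate the error rate by a factor of at most two** (Section 4). We construct activations that approach this factor at any given level.

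### 1.1 Related work

**Theory of calibration.** The closest work is Bai et al. (2021), whose sign results come from an expansion at $d/n=0$ with Gaussian inputs. Clarté et al. (2022) derive limiting calibration curves for regularized logistic regression, and Li and Sur (2025) give a provably valid recalibration method. The theorems of both papers also assume Gaussian inputs. Liu et al. (2019) bound the size of the calibration error by the square root of the excess loss, without determining its sign. Cumulative measures of calibration are studied by Arrieta-Ibarra et al. (2022).

**High-dimensional risk minimization.** Sur and Candès (2019) characterized the logistic maximum likelihood estimator in the proportional limit. Candès and Sur (2020) and Koriyama and Bellec (2025) determine when unregularized minimizers exist, and our limiting variational problem is a variant of the one in the latter paper. For the logistic activation, Chardon et al. (2024) and Chen and Mazumdar (2026) bound the finite-sample error of the fitted norm. Chen and Mazumdar also compute its positive bias to first order in $d/n$. We know of no earlier result on the sign of this bias for general activations at all aspect ratios.

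**Memorization through irrelevant features.** Noise coordinates can fit training labels while barely affecting test predictions (Bartlett et al., 2020), and models can use them to memorize a minority group (Sagawa et al., 2020). Our construction borrows this idea and makes it work with $n\gg d$ and a unique unregularized minimizer.

## 2 Preliminaries

We observe i.i.d. samples $(\mathbf x_i,y_i)_{i\le n}$ of $(\mathbf X,Y)\in\mathbb R^d\times\{0,1\}$, and write $\tilde y=2y-1$. The abbreviation w.h.p. means with probability tending to one over the training data.

### 2.1 Calibration

Let $\hat f:\mathbb R^d\to(0,1)$ be a classifier and $(\mathbf X,Y)$ a fresh test point. The *reliability curve* is $p\mapsto\mathbb P(Y=1\mid\hat f(\mathbf X)=p)$. The calibration errors *at* level $p$ and *above* level $p$ are
$$
\Delta_p(\hat f)=p-\mathbb P(Y=1\mid \hat f(\mathbf X)=p),\qquad
\Delta_{\ge p}(\hat f)=\mathbb E[\hat f(\mathbf X)-Y\mid \hat f(\mathbf X)\ge p].
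$$
For $p\ge1/2$, positive values mean over-confidence and negative values mean under-confidence. All our distributions are invariant under $(\mathbf X,Y)\mapsto(-\mathbf X,1-Y)$, so levels below $1/2$ need no separate treatment. The *mean confidence* is $\mathbb E\max\{\hat f(\mathbf X),1-\hat f(\mathbf X)\}$.

### 2.2 Model and data distribution

Labels follow the model $\mathbb P(Y=1\mid\mathbf X)=\sigma(\mathbf w_\star^\top\mathbf X)$.

**Assumption A** (Symmetric activation). The function $\sigma:\mathbb R\to(0,1)$ has a bounded, continuous, positive derivative. It satisfies $\sigma(-z)=1-\sigma(z)$ and $\sigma(z)\to1$ as $z\to\infty$.

We study the estimator of Bai et al. (2021). Let $\rho'=\sigma$ and $\ell(m)=\rho(-m)$. Then $\hat f(\mathbf x)=\sigma(\hat{\mathbf w}^\top\mathbf x)$, where $\hat{\mathbf w}$ minimizes
$$
\hat R_n(\mathbf w)=\frac1n\sum_{i=1}^n\big[\rho(\mathbf w^\top\mathbf x_i)-y_i\mathbf w^\top\mathbf x_i\big]=\frac1n\sum_{i=1}^n\ell(\tilde y_i\mathbf w^\top\mathbf x_i).\tag{1}
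$$
We call $\tilde y\,\mathbf w^\top\mathbf x$ the *margin*. The loss $\ell$ is strictly convex, decreasing and 1-Lipschitz, and $\mathbf w_\star$ minimizes the population risk. The choice $\sigma(z)=1/(1+e^{-z})$, with $\ell(m)=\log(1+e^{-m})$, is logistic regression.

## 3 Logistic regression can be under-confident at every level

Our first result keeps the activation, the loss and the correctness of the model. Only the inputs change.

**Theorem 1** (The inputs control the reliability curve). *Let $\sigma$ be logistic. There is an absolute constant $C_0$ such that the following holds along any sequence with $d\to\infty$ and $n\ge C_0d$. In both parts, $\|\mathbf w_\star\|=\sqrt2$ and (1) has a unique minimizer w.h.p.*

*(a) For every $k>1$ there are input distributions, each a symmetric mixture of eight Gaussians with possibly singular covariances, such that w.h.p.*
$$
\mathbb P(Y=1\mid\hat f(\mathbf X)=p)\ \ge\ \frac{p^k}{p^k+(1-p)^k}\ >\ p\qquad\text{for all }p\in(1/2,1).
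$$
*Moreover, w.h.p. the test accuracy exceeds the mean confidence by at least $c_k\sqrt{d/n}$, where $c_k>0$ depends only on $k$.*

*(b) For every continuous $r:(1/2,1)\to[0,1]$ and every $\varepsilon\in(0,1/4)$ there are symmetric input distributions such that w.h.p.*
$$
\sup_{1/2+\varepsilon\le p\le1-\varepsilon}\big|\mathbb P(Y=1\mid\hat f(\mathbf X)=p)-r(p)\big|\le\varepsilon.
$$

**Shrinkage can be the wrong correction.** In part (a), the actual log-odds are at least $k$ times the predicted log-odds. With $k=10$, predictions made with confidence $0.6$ are right more than $98\%$ of the time. Shrinking the fitted weights makes calibration worse at every level.

**Size of the effect.** The gap $\sqrt{d/n}$ is of larger order than the $d/n$ over-confidence for Gaussian inputs with fixed signal. It matches the order of the upper bound that Bai et al. (2021) derive from Liu et al. (2019). This gap comes from test points with confidence near $1/2$. Levels bounded away from $1/2$ carry probability of order $d/n$, which is a constant in the proportional limit.

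The input distributions depend on $(n,d)$, so the theorem does not conflict with classical consistency. We have not optimized the constants.

### 3.1 Construction and proof sketch of Theorem 1

**Turning bias into two free directions.** Consider logistic regression on standard Gaussian inputs with a unit true weight vector. At a suitable small aspect ratio $\kappa_1$, the fitted coefficient along the truth converges to a constant $\alpha>1$ (Lemma A.3).

Fix a large constant $L$. Split $\mathbb R^d$ into blocks $0,1,2$ of dimensions
$$
1,\qquad d_1=\lfloor\kappa_1L^{-6}d\rfloor,\qquad d_2=d-1-d_1,
$$
and write $\mathbf w=(\mathbf w_0,\mathbf w_1,\mathbf w_2)$. Let $\mathbf e_0,\mathbf e_1$ be unit vectors in blocks $0$ and $1$, and set
$$
\mathbf w_\star=\mathbf e_0+\mathbf e_1,\qquad \mathbf u=\frac{\mathbf e_1-\mathbf e_0}{\alpha-1},\qquad \mathbf v=\frac{\alpha\mathbf e_0-\mathbf e_1}{\alpha-1}.
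$$
The input $S\mathbf u+T\mathbf v$ has logit $T$ under $\mathbf w_\star$, and logit $S$ under $\mathbf e_0+\alpha\mathbf e_1$. If the fitted coefficients along $\mathbf e_0,\mathbf e_1$ stay near $1,\alpha$, we can therefore choose the true and predicted logits separately.

**The mixture.** Let $Q_\nu=\frac12\mathsf N(\nu/2,\nu)+\frac12\mathsf N(-\nu/2,\nu)$. Let $\mathbf g$ be standard Gaussian in block 2, independent of $(S,T)$. Put $K=3k$ and $\nu_0=e^{-L}d/n$. With $\kappa_0$ from Lemma A.2, put $C_1=2/\kappa_0$ and $C_0=2(C_1+3)$. For part (a), inputs come from five groups.

| Group | Probability | Input | Law of $(S,T)$ |
|---|---|---|---|
| 0 | $L^{-6}d/n$ | standard Gaussian in block 0 | |
| 1 | $L^{-6}d/n$ | standard Gaussian in block 1 | |
| Probe | $L^{-5}d/n$ | $S\mathbf u+T\mathbf v+\mathbf g/L$ | $T\sim Q_{9K^2}$, $S=T/K$ |
| Easy | $C_1d/n$ | $S\mathbf u+T\mathbf v+\mathbf g$ | $T\sim Q_{4L^2}$, $S=T/(2L)$ |
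| Weak | the rest (at least $1/2$) | $S\mathbf u+T\mathbf v$ | $T\sim Q_{\nu_0}$, $S=T/K$ |

For part (b), take $k=2$ and let $I=\sigma^{-1}([1/2+\varepsilon,1-\varepsilon])$. Choose a smooth, odd, compactly supported $h$ with $|\sigma(h(z))-r(\sigma(z))|\le\varepsilon/2$ on $I$. Change the probe law to $S\sim\mathsf N(0,1)$ and $T=h(S)$.

**Why the fit does not correct itself.** Groups 0 and 1 alone would give the coefficients $1$ and $\alpha$. The easy points have almost no loss at these values, and the weak points carry almost no information. The probes outnumber groups 0 and 1 and would ordinarily correct the fit. However, block 2 can memorize them, and memorized points exert almost no pull.

The easy points keep $\|\hat{\mathbf w}_2\|$ bounded, so block 2 changes the logit of a *fresh* probe by only $O(1/L)$. Such a probe has predicted logit close to $S$ and true logit $T$. Appendix B gives the full proof.

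## 4 The activation alone gives limited under-confidence

We now return to the setting of Bai et al. (2021), with Gaussian inputs and a general activation.

**Theorem 2** (Limits for every activation). *Let Assumption A hold, $\mathbf X\sim\mathsf N(0,\mathbf I_d)$, $\|\mathbf w_\star\|=\gamma>0$, and $n,d\to\infty$ with $d/n\to\kappa\in(0,\infty)$. There is $\delta=\delta(\sigma,\gamma,\kappa)>0$ such that w.h.p. every minimizer of (1) satisfies*
$$
\|\hat{\mathbf w}\|\ge\gamma+\delta.
$$
*On this event:*

*(a) $\Delta_{\ge p}(\hat f)>0$ for all $p\in[1/2,1)$, and the mean confidence exceeds the Bayes accuracy.*

*(b) $\Delta_p(\hat f)>-(1-p)/2$ for all $p\in(1/2,1)$.*

A minimizer exists w.h.p. when $\kappa$ is below the linear separability threshold (Candès and Sur, 2020; Koriyama and Bellec, 2025). The theorem covers this whole range.

**Interpretations.**

- *Thresholding never reveals under-confidence.* A user who accepts only predictions with confidence at least $p$ sees an accuracy below their average confidence. Under-confidence at some levels is always outweighed by over-confidence at higher ones.
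- *The error rate is overstated by less than a factor of two.* At level $p$, the model claims error rate $1-p$, and the actual rate exceeds $(1-p)/2$. Predictions with confidence $0.6$ are right less than $80\%$ of the time, against $98\%$ in Section 3.

The constant in part (b) cannot be improved at any level.

**Theorem 3** (The factor of two is sharp). *Fix $p\in(1/2,1)$ and $\gamma=1$. There is $C=C(p)$ such that, for every sufficiently small $\kappa>0$, some smooth activation satisfying Assumption A has the following property. In the setting of Theorem 2, w.h.p. the minimizer exists and*
$$
\Delta_p(\hat f)\le-\frac{1-p}{2}+C\sqrt\kappa.
$$

For a fixed smooth activation, Bai et al. (2021) show that $\Delta_p=O(\kappa)$. By Theorem 3, the worst case over activations stays of constant size as $\kappa\to0$.

## 5 Overview of analysis

This section describes the two main steps behind Theorem 2.

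### 5.1 Reduction to one identity

In the proportional limit, a training margin has the form $U=M+\eta$. Here $M$ is a test margin and $\eta=\lambda\sigma(-U)$ is the gain from training on the point. Optimality along $\mathbf w_\star$ and optimality along $\hat{\mathbf w}$ give two equations. We add them, after normalizing both directions to unit length. If $R$ is the limiting norm of $\hat{\mathbf w}$, the sum reads
$$
\mathbb E\big[\sigma(\gamma G)\,\psi(W)\,(G-W+\psi(W))\big]=0.\tag{2}
$$
Here $(G,W)$ is an exchangeable Gaussian pair, $W=-M/R$, and $\psi(W)=\eta/R$.

### 5.2 Determining the sign by exchanging thresholds

We show that the left side of (2) is positive whenever $R\le\gamma$. A coupling argument reduces the problem to $R=\gamma$. We then view $\sigma$ as the distribution function of a random threshold, using one threshold for the label and an independent copy for the loss. At $R=\gamma$ the two have the same law. Exchanging them leaves an inequality for Gaussian quadrant probabilities in which the shape of $\sigma$ plays no role. That inequality follows from log-concavity.

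## 6 Conclusion

A correct model and abundant data do not determine the sign of the calibration error of logistic regression. Suitable inputs make it under-confident at every level, or give it an essentially arbitrary reliability curve. With Gaussian inputs, every symmetric activation is over-confident above every threshold, and pointwise under-confidence is limited by a sharp factor of two.

Our mixtures are engineered, and we make no claim about how often the mechanism occurs in real data. Two natural next steps are to characterize the input distributions for which Theorem 2 holds, and to decide whether it extends to maximum likelihood with a non-logistic link.

## References

- I. Arrieta-Ibarra, P. Gujral, J. Tannen, M. Tygert and C. Xu. Metrics of calibration for probabilistic predictions. *JMLR*, 2022.
- Y. Bai, S. Mei, H. Wang and C. Xiong. Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. *ICML*, 2021. arXiv:2102.07856.
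- P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 2020.
- H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
- J. Chen and A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.
- L. Clarté, B. Loureiro, F. Krzakala and L. Zdeborová. Theoretical characterization of uncertainty in high-dimensional linear classification. arXiv:2202.03295, 2022.
- J. Copas. Regression, prediction and shrinkage. *JRSS B*, 1983.
- C. Guo, G. Pleiss, Y. Sun and K. Weinberger. On calibration of modern neural networks. *ICML*, 2017.
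- T. Koriyama and P. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. *ICML*, 2025.
- Y. Li and P. Sur. Optimal and provable calibration in high-dimensional binary classification: Angular calibration and Platt scaling. arXiv:2502.15131, 2025.
- L. Liu, M. Simchowitz and M. Hardt. The implicit fairness criterion of unconstrained learning. *ICML*, 2019.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.
- P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

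## A Technical tools

**Lemma A.1** (Gaussian min-max theorem; Thrampoulidis et al., 2015). *Let $\mathbf G\in\mathbb R^{n\times m}$, $\mathbf z\in\mathbb R^n$ and $\mathbf h\in\mathbb R^m$ have independent standard normal entries. Let $\mathbf w$ and $\mathbf r$ range over compact sets, let $\Psi$ be continuous, and put*
$$
\Phi=\min_{\mathbf w}\max_{\mathbf r}\{\mathbf r^\top\mathbf G\mathbf w+\Psi(\mathbf w,\mathbf r)\},\qquad
\phi=\min_{\mathbf w}\max_{\mathbf r}\{\|\mathbf w\|\mathbf z^\top\mathbf r+\|\mathbf r\|\mathbf h^\top\mathbf w+\Psi(\mathbf w,\mathbf r)\}.
$$
*Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$ for all $t$. If both sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.*

**Lemma A.2** (Half-spaces). *There is an absolute $\kappa_0\in(0,1)$ with the following property. For $N\to\infty$ i.i.d. points in dimension at most $\kappa_0N$, w.h.p. the empirical frequency of every half-space is within $0.01$ of its probability.*

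This follows from the VC bound $C\sqrt{(\dim+1)/N}$ on the expected uniform deviation (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality.

**Lemma A.3** (Gaussian logistic regression; Sur and Candès, 2019; Bai et al., 2021, Appendix C). *Consider logistic regression with standard Gaussian inputs, $\|\mathbf w_\star\|=1$, and aspect ratio tending to a sufficiently small $\kappa>0$. The minimizer exists w.h.p., and in probability*
$$
\mathbf w_\star^\top\hat{\mathbf w}\to\alpha(\kappa)=1+\bar\alpha_0\kappa+o(\kappa),\qquad \|\hat{\mathbf w}\|\to R(\kappa)=1+O(\kappa).
$$
*Here $\bar\alpha_0$ is a positive multiple of $-\mathbb E[G\sigma''(G)]$, with $G\sim\mathsf N(0,1)$.*

For the logistic activation, $z\sigma''(z)<0$ when $z\neq0$, so $\bar\alpha_0>0$. We fix an absolute constant $\kappa_1\le\kappa_0/2$ with $\alpha:=\alpha(\kappa_1)>1$ and $R(\kappa_1)<3/2$.

We also use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

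## B Analysis of logistic regression on the mixture

Throughout, $L$ is fixed and sufficiently large in terms of $k$, or of $h$ and $\varepsilon$. Limits are taken as $d\to\infty$. The densities of the two components of $Q_\nu$ have ratio $e^t$, so
$$
T\sim Q_\nu,\quad \mathbb P(Y=1\mid T)=\sigma(T)\qquad\Longrightarrow\qquad\tilde YT\sim\mathsf N(\nu/2,\nu).\tag{3}
$$
Since $\mathbf w_\star$ vanishes on block 2, the vector $\tilde Y\mathbf g$ is standard Gaussian and independent of $(S,T,Y)$.

### B.1 Locating the minimizer

**Proposition B.1.** *For either mixture, w.h.p. (1) has a unique minimizer. It satisfies*
$$
|\hat{\mathbf w}^\top\mathbf u-1|+|\hat{\mathbf w}^\top\mathbf v|\le e^{-L/3},\qquad \|\hat{\mathbf w}_2\|\le C,
$$
*where $C$ is an absolute constant. Also $\hat{\mathbf w}^\top\mathbf e_j\ge1/2$ and $\|\hat{\mathbf w}_j\|\le2$ for $j=0,1$.*

*Proof.* Condition on the group memberships. Each of the group sizes $n_0,n_1,n_P,n_E,n_W$ is $1+o_P(1)$ times its mean. Let $H_0,H_1,H_P,H_E,H_W$ be the summed losses of the groups. Up to an additive constant, $n\hat R_n$ equals
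$$
\mathcal E=(H_0-\inf H_0)+(H_1-\inf H_1)+H_P+H_E+(H_W-\inf H_W),
$$
a sum of five nonnegative terms. By (3), the margins of the easy points are
$$
\beta L+(\beta,\mathbf w_2)^\top\boldsymbol\zeta_i,\qquad \beta=\mathbf w^\top(\mathbf u+2L\mathbf v),\tag{4}
$$
where the $\boldsymbol\zeta_i$ are i.i.d. $\mathsf N(0,\mathbf I_{1+d_2})$. All statements below hold w.h.p.

**Step 1: a point $\mathbf w^\circ$ with small loss.** For $j=0,1$, let $\mathbf w_j^\circ$ minimize $H_j$. One-dimensional consistency gives $\mathbf w_0^\circ\to1$. Since $d_1/n_1\to\kappa_1$, Lemma A.3 gives $\mathbf e_1^\top\mathbf w^\circ\to\alpha$ and $\|\mathbf w^\circ_1\|\le3/2$. Hence
$$
A^\circ:=\mathbf u^\top\mathbf w^\circ\to1,\qquad B^\circ:=\mathbf v^\top\mathbf w^\circ\to0.
$$

*Probes.* Let $\mathbf w_2^\circ$ be the least-norm vector that gives every training probe margin $L$. It solves
$$
L^{-1}\tilde y_i\mathbf g_i^\top\mathbf w_2^\circ=L-\tilde y_i(A^\circ S_i+B^\circ T_i).
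$$
By the law of large numbers, the squares of the right sides sum to at most $2L^2n_P\le4L^{-3}d$. The Gaussian matrix with rows $\tilde y_i\mathbf g_i$ has at most $2L^{-5}d$ rows and at least $0.9d$ columns. Its least singular value is therefore at least $\sqrt{d/2}$ (Vershynin, 2018, Theorem 4.6.1). Thus $\|\mathbf w_2^\circ\|^2\le8/L\le1$. Since $\ell(m)\le e^{-m}$, we get $H_P(\mathbf w^\circ)\le e^{-L}d$.

*Easy points.* The vector $\mathbf w^\circ$ is independent of the easy samples, and its value of $\beta$ tends to 1. Given $\mathbf w^\circ$, the variables $e^{-\text{margin}}$ are i.i.d. with bounded variance. By (4), their mean is
$$
\exp\big(-\beta L+(\beta^2+\|\mathbf w_2^\circ\|^2)/2\big)\le e^{1-L}+o_P(1).
$$
Chebyshev's inequality gives $H_E(\mathbf w^\circ)\le3C_1e^{-L}d$.

*Weak points.* Here $H_W=\sum_i\ell(\theta m_i)$, where $\theta=\mathbf w^\top(\mathbf u/K+\mathbf v)$ and $m_i\sim\mathsf N(\nu_0/2,\nu_0)$. Put $N=n_W\nu_0$, so that $N\to\infty$ and $N\le e^{-L}d$. We have
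$$
H_W'(\theta)=\tfrac12\sum_i m_i\big(\tanh(\theta m_i/2)-1\big),
$$
and each summand has second moment $O(\nu_0)$. Using $m\tanh m=m^2+O(m^4)$,
$$
H_W'(0)=-\tfrac14N+O_P(\sqrt N),\qquad H_W'(2)=\big(\tfrac14+O(\nu_0)\big)N+O_P(\sqrt N).
$$
By convexity, $H_W$ is minimized in $(0,2)$ and $|H_W'|\le N/2$ there. At $\mathbf w^\circ$ we have $\theta\to1/K\in(0,2)$. Hence $H_W(\mathbf w^\circ)-\inf H_W\le N$.

Adding the bounds gives $\mathcal E(\mathbf w^\circ)\le C_2e^{-L}d$, where $C_2=3C_1+2$.

**Step 2: all points with small loss.** Let $\mathbf w$ be any point with $\mathcal E(\mathbf w)\le C_2e^{-L}d$. Each of the five terms then obeys this bound.

Fix $j\in\{0,1\}$. Apply Lemma A.2 to group $j$, using $\mathbb P(|G|\ge1/2)>0.61$ and $\mathbb P(|G|>2)<0.05$. For all $\mathbf t,\mathbf e$ in block $j$ with $\|\mathbf t\|\le3$ and $\|\mathbf e\|=1$, at least half the points satisfy both $|\mathbf t^\top\mathbf x_i|\le6$ and $|\mathbf e^\top\mathbf x_i|\ge1/2$. So $\nabla^2H_j\succeq\frac18n_j\sigma'(6)\mathbf I$ on the ball of radius 3. By convexity,
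$$
H_j(\mathbf w)-\inf H_j\ge cL^{-6}d\,\min\{1,\|\mathbf w_j-\mathbf w_j^\circ\|^2\}
$$
for an absolute $c>0$. Therefore $\|\mathbf w_j-\mathbf w_j^\circ\|=O(L^3e^{-L/2})$. This gives all the asserted bounds except the one on block 2. It also gives $0<\beta L\le L+1$ in (4).

Now apply Lemma A.2 to the $\boldsymbol\zeta_i$, which the choice of $C_1$ permits. Since $\mathbb P(G\le-1/2)>0.3$, at least a quarter of the easy points have margin at most $L+1-\|\mathbf w_2\|/2$. Hence
$$
\tfrac14n_E\,\ell\big(L+1-\|\mathbf w_2\|/2\big)\le C_2e^{-L}d.
$$
As $\ell(m)\ge\frac12\min\{1,e^{-m}\}$ and $L$ is large, $\|\mathbf w_2\|$ is at most an absolute constant.

This nonempty sublevel set is thus bounded, so a minimizer exists and lies in it. Boundedness also forces the inputs to span $\mathbb R^d$. Then $\hat R_n$ is strictly convex, and the minimizer is unique. ∎

### B.2 Proof of Theorem 1

Fix any $\hat{\mathbf w}$ satisfying Proposition B.1. Put $A=\hat{\mathbf w}^\top\mathbf u$, $B=\hat{\mathbf w}^\top\mathbf v$ and $\tau=\|\hat{\mathbf w}_2\|\le C$.

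**Proof of part (a).** Let $f_0,f_1,f_P,f_E,f_W$ be the densities of the test margin in the five groups, each multiplied by the group probability. Let $f$ be their sum. By symmetry,
$$
\mathbb P(Y=1\mid\hat{\mathbf w}^\top\mathbf X=z)=\frac{f(z)}{f(z)+f(-z)}.
$$
It suffices to show $f(z)\ge e^{kz}f(-z)$ for $z>0$.

Consider a group with $T\sim Q_\nu$, $S=T/J$ and noise $\omega\mathbf g$, and put $\beta=A+JB$. By (3), its margin is normal with mean $\beta\nu/(2J)$ and variance $\beta^2\nu/J^2+\omega^2\tau^2$. The ratio of its density at $z$ and at $-z$ is $e^{k'z}$, where $k'$ is twice the mean divided by the variance. For the probe, easy and weak groups, $k'$ equals respectively
$$
\frac{9K\beta}{9\beta^2+\tau^2/L^2},\qquad\frac{2L\beta}{\beta^2+\tau^2},\qquad\frac K\beta.
$$
In each case $\beta=1+O(Le^{-L/3})$, so $k'\ge2k$ for large $L$.

In group $j\in\{0,1\}$, the true logit given a positive predicted logit is normal, possibly degenerate, with positive mean. Hence $f_j(z)\ge f_j(-z)$ for $z>0$. Combining the five groups,
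$$
f(z)-e^{kz}f(-z)\ge(e^{kz}-1)\big[f_P(-z)-f_0(-z)-f_1(-z)\big].\tag{5}
$$

For $j=0,1$, the margin density is at most twice the $\mathsf N(0,\|\hat{\mathbf w}_j\|^2)$ density, and $\|\hat{\mathbf w}_j\|\in[1/2,2]$. Thus $f_j(t)\le2L^{-6}(d/n)e^{-t^2/8}$ for all $t$. The probe margin has mean in $[0,5K]$ and variance in $[8,10]$. Thus $f_P(t)\ge c'_kL^{-5}(d/n)e^{-t^2/8}$, where $c'_k>0$ does not depend on $L$. For large $L$ the right side of (5) is nonnegative, which proves the first claim.

With $z=\hat{\mathbf w}^\top\mathbf X$, the accuracy minus the mean confidence is now at least $\mathbb E[\sigma(k|z|)-\sigma(|z|)]$. With probability at least $1/8$, the test point is weak and $\sqrt{\nu_0}\le|T|\le2\sqrt{\nu_0}$. On this event $z=\beta T/K$, so the integrand is at least a constant, depending only on $k$, times $\sqrt{\nu_0}=e^{-L/2}\sqrt{d/n}$. This proves the second claim.

**Proof of part (b).** Consider the density of $z=\hat{\mathbf w}^\top\mathbf X$ on $I$, multiplied by $L^5n/d$. The following estimates are uniform in $n$, $d$ and $\hat{\mathbf w}$.

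- Groups 0 and 1 contribute $O(1/L)$.
- In the easy group, $z$ is a mixture of normals with means $\pm\beta L$ and variance of order one. It contributes $O(L^5e^{-cL^2})$.
- In the weak group, $z$ is a mixture of normals with means $O(\nu_0)$ and variance of order $\nu_0$. Since $I$ is bounded away from zero, the density on $I$ is $O(\nu_0)$. It contributes $O(L^5e^{-L})$.

For a probe, $z=\chi(S)+\tau Z/L$, where $\chi(s)=As+Bh(s)$ and $Z$ is an independent standard normal. As $L\to\infty$, we have $\chi'\to1$ uniformly, and $\chi(0)=0$. Let $\varphi$ be the standard normal density. The densities of $\chi(S)$, overall and on the event $Y=1$, are then uniformly bounded. They converge locally uniformly to $\varphi(z)$ and $\varphi(z)\sigma(h(z))$. Adding $\tau Z/L$ preserves these limits.

Since $\varphi$ is bounded below on $I$, for large $L$ the probability $\mathbb P(Y=1\mid z)$ is within $\varepsilon/2$ of $\sigma(h(z))$ throughout $I$. The choice of $h$ completes the proof. ∎

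## C Analysis of Gaussian inputs in the high-dimensional limit

### C.1 The limiting problem

Rotate so that $\mathbf w_\star$ points along the first axis, and write $\mathbf w=(a,\mathbf w_\perp)$. Then $\tilde y_i\mathbf x_i=(V_i,\mathbf g_i)$, where $V_i$ has density $2\sigma(\gamma v)\varphi(v)$ and $\mathbf g_i$ is an independent standard Gaussian vector. Let $V$ have the law of $V_i$, and let $Z\sim\mathsf N(0,1)$ be independent. For $a\in\mathbb R$ and $b\ge0$, define
$$
F(a,b)=\min\big\{\mathbb E\,\ell(aV+bZ+\eta):\ \mathbb E\eta^2\le\kappa b^2\big\},
$$
where $\eta$ ranges over square-integrable functions of $(V,Z)$. The minimum is attained, because the objective is convex and continuous on a closed ball of $L^2$.

**Lemma C.1** (Localization). *The function $F$ is continuous. Suppose $\mathcal K\subset\mathbb R\times[0,\infty)$ is compact and $F(a_0,b_0)<\min_{\mathcal K}F$. Then w.h.p. there is $\mathbf w^\circ$ with $\|\mathbf w^\circ\|^2\le a_0^2+b_0^2$ such that $\hat R_n(\mathbf w^\circ)<\hat R_n(a,\mathbf w_\perp)$ whenever $(a,\|\mathbf w_\perp\|)\in\mathcal K$.*

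*Proof.* Let $\mathcal J(\mu,t)$ be the infimum of $\mathbb E\,\ell(M+\eta)$ over all joint laws with $M\sim\mu$ and $\mathbb E\eta^2\le t^2$. By Jensen's inequality, $\eta$ may be taken to be a function of $M$. So $F(a,b)=\mathcal J(\mathrm{law}(aV+bZ),\sqrt\kappa\,b)$. Since $\ell$ is 1-Lipschitz, coupling the two laws and rescaling $\eta$ gives
$$
|\mathcal J(\mu,t)-\mathcal J(\mu',t')|\le \mathcal W_1(\mu,\mu')+|t-t'|,\tag{6}
$$
where $\mathcal W_1$ is the Wasserstein distance. In particular, $F$ is continuous.

Let $\rho^*$ be the convex conjugate of $\rho$, and put
$$
\ell_n(m)=\max_{1/n\le r\le1-1/n}\{-rm-\rho^*(r)\}.
$$
Then $|\ell_n(m)-\ell(m)|\le|m|/n$, so interchanging these losses below costs $o_P(1)$.

Fix $(a,b)$ and condition on the $V_i$. Apply Lemma A.1 to $\sum_i\ell_n(aV_i+\mathbf g_i^\top\mathbf w_\perp)$. On the sphere $\|\mathbf w_\perp\|=b$, the choice $\mathbf w_\perp=-b\mathbf h/\|\mathbf h\|$ minimizes the auxiliary objective for all $\mathbf r$ at once. Write $-b\|\mathbf h\|\|\mathbf r\|=\min_{\|\boldsymbol\eta\|\le b\|\mathbf h\|}(-\mathbf r^\top\boldsymbol\eta)$ and use the minimax theorem. With $Z_i=-z_i$, this gives
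$$
\frac\phi n=\min_{\|\boldsymbol\eta\|\le b\|\mathbf h\|}\frac1n\sum_i\ell_n(aV_i+bZ_i+\eta_i).
$$
Since $\|\mathbf h\|^2/n\to\kappa$, (6) shows that this converges in probability to $F(a,b)$. The auxiliary value over the ball $\|\mathbf w_\perp\|\le b$ is no larger. The two halves of Lemma A.1 yield
$$
\min_{\|\mathbf w_\perp\|=b}\hat R_n(a,\mathbf w_\perp)\ge F(a,b)-o_P(1),\qquad
\min_{\|\mathbf w_\perp\|\le b}\hat R_n(a,\mathbf w_\perp)\le F(a,b)+o_P(1).
$$

The design matrix has operator norm $O(\sqrt n)$ w.h.p., so $\hat R_n$ is $O(1)$-Lipschitz. A finite net therefore makes the first bound uniform over $\mathcal K$. Apply the second bound at $(a_0,b_0)$. ∎

**Lemma C.2** (Optimality conditions). *Let $(a,b)$ be a global minimizer of $F$, with optimal $\eta$. Put $M=aV+bZ$ and $U=M+\eta$. Then $a>0$, $b>0$, and for some $\lambda>0$,*
$$
\eta=\lambda\sigma(-U),\qquad\mathbb E\eta^2=\kappa b^2,\qquad\mathbb E[V\eta]=\mathbb E[U\eta]=0.\tag{7}
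$$

*Proof.* Put $r=\sigma(-U)=-\ell'(U)>0$. Varying $a$ gives $\mathbb E[Vr]=0$. Scaling $(a,b,\eta)$ preserves the constraint and gives $\mathbb E[Ur]=0$.

If $b=0$, then $r$ depends only on $V$. The feasible path $(b,\eta)=(t,\sqrt\kappa\,t)$ changes the objective at rate $-\sqrt\kappa\,\mathbb Er<0$ at $t=0$, which is impossible. So $b>0$.

By first-order optimality, $\eta$ maximizes $\mathbb E[r\tilde\eta]$ over $\mathbb E\tilde\eta^2\le\kappa b^2$. Thus $\eta$ is a positive multiple of $r$ and the constraint is tight. This proves (7).

The equation $\eta=\lambda\sigma(-M-\eta)$ defines $\eta$ as a $C^1$ function of $M$, with values in $(0,\lambda)$ and derivative in $(-1,0)$. If $a\le0$, then $\eta$ is nondecreasing in $V$ for each $Z$. Hence $\mathbb E[V\eta]\ge\mathbb EV\,\mathbb E\eta>0$, contradicting (7). ∎

### C.2 A Gaussian inequality

In this subsection, $G$ and $W$ are jointly Gaussian, each standard, with correlation $-c$. Here $c\in[0,1)$, and $s=\sqrt{1-c^2}$. Define
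$$
P(x,y)=\mathbb P(G>x,\,W>y),\qquad D(x,y)=\mathbb E[G-W\mid G>x,\,W>y].
$$
By exchangeability, $P$ is symmetric and $D$ is antisymmetric.

**Lemma C.3** (Quadrants).

*(i) $-(1+c)\le\partial_yD(x,y)\le0$. In particular, $D(x,y)\ge0$ when $x\ge y$.*

*(ii) If $x\ge y$ and $t\ge t'\ge0$, then $P(x,y+t')\ge P(y,x+t)$.*

*Proof.* (i) Fix $x$ and put $j(t)=t-\mathbb E[G\mid G>x,W=t]$. Given $W=t$, we have $G\sim\mathsf N(-ct,s^2)$. Condition a $\mathsf N(m,s^2)$ variable on a half-line. The derivative of its mean in $m$ is its variance divided by $s^2$, which lies in $[0,1]$. So $1\le j'\le1+c$.

By Prékopa's theorem, the law of $W$ given $G>x$ is log-concave. Its hazard rate $q$ is therefore nondecreasing, and so $\mathbb E[W-y\mid G>x,W>y]\le1/q(y)$. Differentiating $-D(x,y)=\mathbb E[j(W)\mid G>x,W>y]$ gives
$$
-\partial_yD(x,y)=q(y)\,\mathbb E[j(W)-j(y)\mid G>x,W>y]\in[0,1+c].
$$
The last assertion follows from $D(x,x)=0$.

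(ii) The function $P$ is log-concave, again by Prékopa's theorem. The point $(x,y+t)$ lies on the segment joining $(y,x+t)$ and $(x+t,y)$, and $P$ takes the same value at both ends. Hence $P(x,y+t')\ge P(x,y+t)\ge P(y,x+t)$. ∎

**Proposition C.4.** *Let $R,\Lambda>0$, and define $\psi$ by $\psi(t)=\Lambda\sigma(R(t-\psi(t)))$. For every $\gamma\ge R$,*
$$
\Gamma(\gamma):=\mathbb E\big[\sigma(\gamma G)\,\psi(W)\,(G-W+\psi(W))\big]>0.
$$

*Proof.* The function $\psi$ is increasing and 1-Lipschitz, with values in $(0,\Lambda)$.

**Step 1: $\Gamma(\gamma)\ge\Gamma(R)$.** Let $\Xi(g)=\mathbb E[\psi(W)(g-W+\psi(W))\mid G=g]$. By the symmetry of $\sigma$,
$$
\Gamma(\gamma)-\Gamma(R)=\int_0^\infty\big(\sigma(\gamma g)-\sigma(Rg)\big)\big(\Xi(g)-\Xi(-g)\big)\varphi(g)\,dg.
$$
Fix $g>0$ and put $W_\pm=\pm cg+sZ$. The law of $W$ given $G=g$ is that of $W_-$, which is also that of $-W_+$. Hence $\Xi(g)-\Xi(-g)=I_1+I_2-I_3$, where
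$$
\begin{aligned}
I_1&=g\,\mathbb E[\psi(W_+)+\psi(W_-)],\\
I_2&=\mathbb E\big[W_+\big(\psi(W_+)+\psi(-W_+)\big)\big],\\
I_3&=\mathbb E[\psi(W_+)^2-\psi(W_-)^2].
\end{aligned}
$$

We bound $I_3$ in two ways. First, $0\le\psi(W_+)-\psi(W_-)\le2cg$ gives $I_3\le2I_1$. Second, $2I_2-I_3=\mathbb E\,\vartheta(W_+)$, where
$$
\vartheta(t)=\big(\psi(t)+\psi(-t)\big)\big(2t-\psi(t)+\psi(-t)\big).
$$
This function is odd, and it is nonnegative for $t\ge0$. For $t\ge0$, the density of $W_+$ at $t$ is at least its density at $-t$. So $I_3\le2I_2$. Averaging the two bounds gives $I_3\le I_1+I_2$, as required.

**Step 2: $\Gamma(R)>0$.** Let $\xi,\xi'$ be i.i.d. with distribution function $t\mapsto\sigma(Rt)$, independent of $(G,W)$. Put $H=\Lambda\sigma(R\xi)$ and $H'=\Lambda\sigma(R\xi')$. Both are uniform on $(0,\Lambda)$.

The map $m\mapsto m-\Lambda\sigma(R(t-m))$ is strictly increasing and vanishes at $\psi(t)$. So $H'<\psi(t)$ if and only if $t>\xi'+H'$. Consequently,
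$$
\psi(t)=\Lambda\,\mathbb P(t>\xi'+H'),\qquad\psi(t)^2=\Lambda\,\mathbb E\big[2H'\mathbf 1\{t>\xi'+H'\}\big].
$$
Substituting these formulas and $\sigma(Rg)=\mathbb P(g>\xi)$, and then using Lemma C.3(i), we obtain
$$
\begin{aligned}
\Gamma(R)/\Lambda&=\mathbb E\big[P(\xi,\xi'+H')\big(D(\xi,\xi'+H')+2H'\big)\big]\\
&\ge\mathbb E\big[P(\xi,\xi'+H')D(\xi,\xi')\big]+(1-c)\,\mathbb E\big[H'P(\xi,\xi'+H')\big].
\end{aligned}
$$
All integrands are bounded, by Lemma C.3(i) and $|P(x,y)D(x,y)|\le\mathbb E|G-W|$.

The last term is strictly positive. Exchanging $\xi$ and $\xi'$ shows that the preceding term equals
$$
\mathbb E\Big[\mathbf 1\{\xi>\xi'\}\,D(\xi,\xi')\,\big(P(\xi,\xi'+H')-P(\xi',\xi+H)\big)\Big].
$$
When $\xi>\xi'$ we have $H>H'$, so both factors are nonnegative by Lemma C.3. ∎

## D Proofs of the Gaussian theorems

### D.1 Proof of Theorem 2

Suppose $F$ has a global minimizer $(a,b)$ with $R:=\sqrt{a^2+b^2}\le\gamma$. By Lemma C.2, $c:=a/R\in(0,1)$. Put $W=-M/R$ and $\Lambda=\lambda/R$. Then $\eta=R\psi(W)$ and $U=R(\psi(W)-W)$, with $\psi$ as in Proposition C.4. By (7),
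$$
\mathbb E\big[\psi(W)(V-W+\psi(W))\big]=0.
$$
The law of $V$ has density $2\sigma(\gamma\,\cdot)$ relative to the standard normal law. Changing measure turns this identity into (2), that is, $\Gamma(\gamma)=0$. This contradicts Proposition C.4.

Hence the minimum of $F$ over the closed half-disc of radius $\gamma$ exceeds $\inf F$. By continuity, the same holds at radius $\gamma+\delta$ for some $\delta>0$. Lemma C.1 now gives the norm bound.

For the consequences, fix any $\hat{\mathbf w}$ with $R:=\|\hat{\mathbf w}\|>\gamma$. Put $G=\mathbf w_\star^\top\mathbf X/\gamma$ and $G'=\hat{\mathbf w}^\top\mathbf X/R$.

**Proof of part (a).** Let $t=\sigma^{-1}(p)/R\ge0$. Among events of the same probability, $\{G\ge t\}$ maximizes the integral of $\sigma(\gamma G)$. Thus
$$
\mathbb E[Y\mathbf 1\{G'\ge t\}]\le\mathbb E[\sigma(\gamma G)\mathbf 1\{G\ge t\}]<\mathbb E[\sigma(RG')\mathbf 1\{G'\ge t\}],
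$$
which says that $\Delta_{\ge p}>0$. The mean confidence is $\mathbb E\sigma(R|G|)$, and it exceeds the Bayes accuracy $\mathbb E\sigma(\gamma|G|)$.

**Proof of part (b).** Let $z=\sigma^{-1}(p)>0$. Given $RG'=z$, the true logit $\gamma G$ is normal, possibly degenerate, with mean at most $\gamma z/R<z$. It is therefore below $z$ with probability at least $1/2$. On that event, $Y=0$ has probability greater than $1-p$. Hence $\mathbb P(Y=0\mid\hat f(\mathbf X)=p)>(1-p)/2$. ∎

### D.2 Proof of Theorem 3

For small $\kappa$, choose a smooth activation satisfying Assumption A with
$$
\sigma(1/2)\ge p-\kappa,\qquad\sigma(1)=p,\qquad\sigma(1+\kappa)\ge1-\kappa.
$$
The activation depends on $\kappa$, so we need uniform estimates. Below, $c,C>0$ and all implicit constants depend only on $p$.

The function $\sigma'$ has integral at least $(1-p)/2$ over $[1,2]$. So for $R\in[1/2,3/2]$ and $G\sim\mathsf N(0,1)$,
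$$
\mathbb E\sigma'(RG)\ge c,\qquad\mathbb E[G^2\sigma'(RG)]\ge c.\tag{8}
$$

**Step 1: minimizers of $F$ are near $(1,0)$.** The function $\mathcal R(a,b)=\mathbb E\,\ell(aV+bZ)$ is the population risk of the two-dimensional model, and it is minimized at $(1,0)$. Its Hessian at a point of norm $R$ has the two quantities in (8) as eigenvalues. With $t=\|(a-1,b)\|$, convexity and the Lipschitz property of $\ell$ give
$$
F(a,b)-F(1,0)\ge\mathcal R(a,b)-\sqrt\kappa\,b-\mathcal R(1,0)\ge c\min\{t,t^2\}-\sqrt\kappa\,t.
$$
So $F$ has global minimizers, and all of them satisfy $t\le C\sqrt\kappa$. Fix one, put $R=\sqrt{a^2+b^2}$, and use the notation of Lemma C.2.

**Step 2: $b$ has order $\sqrt\kappa$.** We have $\mathbb E(U-V)^2\le C\kappa$ and $\mathbb P(0\le V\le1/2)>0.19$. Thus $\mathbb P(U\le1)\ge0.1$, and so $\mathbb E\sigma(-U)^2\ge c$. By (7),
$$
\lambda\le C\sqrt\kappa\,b\le C\kappa.
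$$
Next, (7) and Gaussian integration by parts give $0=\mathbb E[U\eta]=b^2\mathbb E\eta'(M)+\kappa b^2$. The density of $M$ is at most $C$, and $\eta(\cdot)$ has total variation at most $\lambda$. Hence $\kappa\le C\lambda\le C\sqrt\kappa\,b$, which gives $b\ge c\sqrt\kappa$.

**Step 3: $R=1+O(\kappa)$.** Since $V$ has density at most $2\varphi$, the measure $\mathbb E[|V|\mathbf 1\{M\in\cdot\}]$ has density at most $C$. Using $\mathbb E[V\sigma(-U)]=0$ and $M\le U\le M+\lambda$,
$$
|\mathbb E[V\sigma(-M)]|\le C\int\big(\sigma(-m)-\sigma(-m-\lambda)\big)\,dm=C\lambda\le C\kappa.
$$
Put $\mu(R)=\mathbb E[G\sigma(RG)]$. Changing measure and averaging over $(G,Z)\mapsto(-G,-Z)$ gives
$$
\mathbb E[V\sigma(-M)]=\mathbb E\big[G\big(\sigma(G)-\sigma(aG+bZ)\big)\big]=\mu(1)-\frac aR\,\mu(R).
$$
Here $a/R=1-O(\kappa)$ and $|\mu|\le1$. Also $\mu'\ge c$ on $[1/2,3/2]$, by (8). Therefore $|R-1|\le C\kappa$.

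**Step 4: calibration at level $p$.** Suppose the weight vector has first coordinate $a$ and $\|\mathbf w_\perp\|=b$. Given a predicted logit of $\sigma^{-1}(p)=1$, the true logit is distributed as $\zeta=a/R^2+bZ/R$. So the calibration error is the function $\Delta(a,b)=p-\mathbb E\sigma(\zeta)$, which is continuous away from the origin.

At a minimizer of $F$, the variable $\zeta$ has mean $1+O(\kappa)$ and standard deviation of order $\sqrt\kappa$. Hence
$$
\mathbb E\sigma(\zeta)\ge(p-\kappa)\,\mathbb P(\zeta\ge1/2)+(1-p)\,\mathbb P(\zeta\ge1+\kappa)\ge\frac{1+p}2-C\sqrt\kappa.
$$

With this value of $C$, let $\mathcal O$ be the relatively open set of $(a,b)$ satisfying $1/2<R<2$ and $\Delta(a,b)<-(1-p)/2+2C\sqrt\kappa$. It contains every minimizer of $F$. Apply Lemma C.1, taking $(a_0,b_0)$ to be a minimizer and $\mathcal K$ to be the closed half-disc of radius 2 with $\mathcal O$ removed.

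W.h.p., some point of norm less than 2 then has smaller empirical risk than every point of norm 2. By convexity, $\hat{\mathbf w}$ exists and has norm less than 2. The same lemma excludes $\mathcal K$, so the pair $(\hat a,\|\hat{\mathbf w}_\perp\|)$ lies in $\mathcal O$. ∎
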